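# How Much a Learning Memory Can Save in Exhaustive Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy random search in which new points come from a fixed random generator and their location is not used. Memory is the number of points held for further measurement; observed values may be kept freely. Every procedure that uses $k$ points and $n$ repeated observations can be imitated with a memory of $M=\mu k$ points, so that the result has exactly the same distribution in every environment. As $\min(k,n)\to\infty$, the imitation needs on average at most
$$(1-\mu+\mu\ln\mu+o(1))\,\frac{kn}{\ln\min(k,n)}$$
observations. The constant cannot be lowered for any $\mu<1$. This remains true if one only asks for a nearly minimal point and the noise is additive, with a known but specially constructed distribution. If the whole search problem is known in advance, one point of memory and $k+n$ observations on average suffice.

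## I. Introduction

Suppose that a function $Q$ of unknown shape is to be minimized, and that its values can only be measured with noise. Devroye [1] added to the random optimization method of Matyas [2] a *learning memory*, in which earlier trial points are stored so that they can be measured again. His aim was to trade cheap storage for costly observations. He proved convergence and noticed that the size of the memory plays no part in the conditions. He also asked whether a memory is of any use in an *exhaustive* problem, where the value of $Q$ at one point says nothing about its value elsewhere. Without noise it is not. With noise he argued that it is, but he did not quantify the gain.

Much later work points the other way. For discounted bandit problems with infinitely many arms and a known prior, an optimal strategy never needs to return to a discarded arm [3]. A point within $\varepsilon$ of the best of $k$ can be found with the minimax number $O(k/\varepsilon^2)$ of bounded observations while only one point is stored besides the trial point [4,5]. Recent convergence rates for blind random search also keep a single estimate [6]. Lower bounds on memory, such as [7], concern a finite list in which a discarded best point cannot be replaced. In random search, the generator can always supply another point of the same quality.

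In this paper we determine, to first order, the largest saving that a memory can bring in exhaustive search. Take any procedure with unlimited memory that uses $k$ points and $n$ repeated observations. The number of observations that is sufficient, and in the worst case necessary, to do equally well with $\mu k$ stored points is
$$(\varphi(\mu)+o(1))\,\frac{kn}{\ln m},\qquad \varphi(\mu)=1-\mu+\mu\ln\mu,\quad m=\min(k,n)\to\infty .\tag{1}$$
Here $\varphi(0)=1$. In particular, a procedure with $T$ observations in all can be replaced by one that never returns to a point and makes $O(T^2/\ln T)$ observations on average, and this order is best possible. The lower bound uses an artificial noise distribution, and only points are counted as memory.

The closest earlier work is that of Sabato and Hess [8], who imitate pool-based algorithms on a stream of elements, each of which answers one query. They give two general methods. One queries everything, which here would cost of order $kn$ observations. The other is a rejection sampler that makes no extra queries but needs exponentially many elements, as they show is unavoidable under that restriction. They point out a possible trade-off between the two. Our Lemma 1 is in the spirit of their cost calculation. Their lower bound, like ours, uses a last element that decides which earlier ones should have been queried.

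Adar and Fischer [9] separate successive memory sizes in a model where each sample is a long string that may be read at any position. They spread parity information over several samples, an idea that we also use, together with the secret sharing schemes of [10,11].

The new ingredient in the upper bound is to give each point a geometrically distributed number of observations. When this number proves too small, the point is exchanged for a fresh one in a way that leaves the distribution of the whole search unchanged. The new ingredients in the lower bound are a count that matches (1) for every $\mu$ and a realization with additive noise.

## II. Problem Formulation

A *search problem* consists of a Borel set $B\subseteq R^d$, a distribution $G$ on $B$, and a random environment, that is, a measurable family $\{F_w: w\in B\}$ of distribution functions with finite means $Q(w)$. As in [1],
$$q_{\min}=\operatorname{ess\,inf}Q(W),$$
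where $W$ has distribution $G$. Given the points, all observations are independent, and those made at $w$ have distribution function $F_w$.

A *procedure* performs a sequence of the following operations.

(i) Generate a new point from $G$, observe it once, and hold it.

(ii) Make a *repeated observation* at a point that is held.

(iii) Release a point, which is then lost.

(iv) Stop and name a held point $\hat W$.

Each operation is chosen as a measurable function of the earlier operations, all values observed so far, and a private randomization. Points are referred to by serial number, and their coordinates are not consulted. This is how we formalize exhaustive search.

Let $N$ be the total number of observations. A procedure has *memory $M$* if it never holds more than $M$ points, the trial point included. It is a *$(k,n)$-procedure* if it generates at most $k$ points and makes at most $n$ repeated observations. These limits are to hold whatever values are observed. Counting points rather than numbers is the usual convention [4,9].

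For example, let $G$ have no atoms. The algorithm of [1], with at most $T$ stored triples and with trial points taken from $G$ or from among the points it holds, has memory $T+2$.

We say that one procedure *imitates* another if their named points have the same distribution in every search problem. Throughout, $\varphi$ and $m$ are as in (1), and $\ell=\ln m$.

## III. The Imitating Procedure

Let $A$ be a $(k,n)$-procedure. Its private randomization is drawn once and then kept fixed. By adding observations that are ignored, we may assume that $A$ first generates $k$ points, in positions $1,\dots,k$, and then makes exactly $n$ repeated observations.

Think of each point as carrying an infinite *tape*, which consists of the point and its successive observations, numbered $0,1,2,\dots$. An entry costs one observation when it is first read, and is remembered afterwards. For an array $X=(X_1,\dots,X_k)$ of tapes, define:

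- $I_t$, the position of the $t$-th repeated observation of $A$, for $1\le t\le n$;
- $I_{n+1}$, the position that $A$ names;
- $R_t(i)$, the number of $u\le t$ with $I_u=i$.

The index $I_t$ is determined by the entries $0,\dots,R_{t-1}(i)$ of the tapes $X_i$.

The imitating procedure $A^*$ has three parameters: a number $\lambda>0$ and integers $0\le h<k$ and $1\le s\le k$. Put $p=e^{-1/\lambda}$. A *mark* is the integer part of an exponential random variable with mean $\lambda$, so that a mark $D$ satisfies
$$P\{D\ge j\}=p^j,\qquad j=0,1,2,\dots\tag{2}$$
The state of $A^*$ is a pair $(X,D)$, where $D=(D_1,\dots,D_k)$. Define the event
$$C_t=\{R_t(i)\le D_i\text{ for all }i\}.\tag{3}$$
Divide the positions into $\lceil k/s\rceil$ fixed *blocks* of size at most $s$. For a block $\beta$, let
$$E_{t,\beta}=C_t\cap\{I_t\in\beta\}\quad(t\le n),\qquad E_{n+1,\beta}=C_n\cap\{I_{n+1}\in\beta\}.\tag{4}$$

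**Start.** Draw independent marks $D_1,\dots,D_k$. Let $H$ be the set of positions of the $h$ largest marks, with ties broken by index. This set never changes. For each $i\notin H$ in turn, generate a point, read its tape up to entry $D_i$, and release it. For each $i\in H$, generate a point and hold it.

**Step $t$, for $t=1,\dots,n$.** Compute $i=I_t$.

(i) If $R_t(i)\le D_i$, the entry that $A$ asks for is on record or belongs to a held point. Read it.

(ii) Otherwise a *fault* occurs. Replace $D_i$ by $R_t(i)$ plus a new independent mark. Renew the block $\beta$ that contains $i$, as described below. Then, for each $j\in\beta\setminus H$, read the new tape up to entry $D_j$ and release the point.

**Step $n+1$.** Renew the block that contains $I_{n+1}$. Recompute $I_{n+1}$ and name the point in that position.

**Renewal of $\beta$ at step $t$.** Generate a fresh point for each position of $\beta$, leaving the marks and the other tapes unchanged. Replay $A$ on the resulting array through its first $\min(t,n)$ repeated observations, reading entries as they are needed. Abandon the replay if it asks for an entry beyond a mark. If the trial state lies in $E_{t,\beta}$, the fresh points replace the old points of $\beta$, and any old ones still held are released. If not, release the fresh points and try again.

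These operations can always be carried out. After step $t\le n$, the event $C_t$ holds, the points in $H$ are held, and every other tape is on record up to its mark. At a fault, only the record in position $i$ can become too short, and that position is renewed. The point named at the end has just been generated, so it is held. At no time are more than $h+s$ points held.

**Remark.** A renewal may change the entire past of the run, including which points were measured most. This freedom keeps it cheap. The other positions have spare entries, so a fresh point has many ways of being accepted.

## IV. Theorems on the Value of Memory

**Theorem 1.** *Let $A$ be a $(k,n)$-procedure. Then $A^*$ has memory $h+s$, stops with probability one, and imitates $A$. In every search problem,*
$$E\{N\}\le\lambda\,(k\varphi(h/k)+1)+k+n+ns+2\gamma\,(k+n)\,e^{n/\lambda},\tag{5}$$
*where $\gamma=1$ if $h=0$ and $\gamma=\lceil k/s\rceil$ otherwise.*

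*For $1\le M\le k$, the parameters can be chosen as functions of $k,n,M$ so that $h+s\le M$ and, for every $\delta>0$,*
$$E\{N\}\le(\varphi(M/k)+o(1))\frac{kn}{\ln m},\qquad P\Big\{N>(\varphi(M/k)+\delta)\frac{kn}{\ln m}\Big\}\to0\tag{6}$$
*as $m\to\infty$, uniformly in $M$, in $A$ and in the search problem.*

*Proof.* See the Appendix.

One might hope to do better by giving up exact imitation and asking only for a good point. The next theorem shows that, in general, nothing is gained to first order.

**Theorem 2.** *Fix $\mu,\delta\in(0,1)$, and let $G$ be uniform on $B=[0,1]$. For all $k,n$ with $m$ large, there exist*

- *a random variable $Z$ with mean zero that differs from a standard normal random variable by at most $n^{-1/2}$,*
- *a finite class $\mathcal Q$ of step functions on $B$, and*
- *a $(k,n)$-procedure $A$,*

*with the following properties. Let the observations at $w$ be distributed as $Q(w)+Z$, and let $S$ be the event $Q(\hat W)\le q_{\min}+\frac12n^{-1/2}$. As $m\to\infty$, the procedure $A$ satisfies*
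$$\min_{Q\in\mathcal Q}P\{S\}\to1,\tag{7}$$
*whereas, uniformly over all procedures with memory at most $\mu k$,*
$$\min_{Q\in\mathcal Q}P\Big\{S\ \text{ and }\ N\le(1-\delta)\,\varphi(\mu)\frac{kn}{\ln m}\Big\}\to0.\tag{8}$$
*The procedures in (8) may depend on $\mathcal Q$ and on the distribution of $Z$.*

*Proof.* See the Appendix.

Let $N^*(k,n,M)$ be the infimum of the numbers $c$ such that every $(k,n)$-procedure has an imitation with memory $M$ and with $E\{N\}\le c$ in every search problem.

**Corollary.** *If $1\le M\le k$, $m\to\infty$ and $M/k\to\mu\in[0,1]$, then*
$$N^*(k,n,M)=(1-\mu+\mu\ln\mu+o(1))\,\frac{kn}{\ln m}.$$

*Proof.* The upper bound is (6). For the lower bound we may assume $\mu<1$. Apply Theorem 2 with any $\mu'\in(\mu,1)$. An imitation of $A$ satisfies (7). By (8), there is a $Q$ for which it makes more than $(1-\delta)\varphi(\mu')kn/\ell$ observations with probability tending to one. Now let $\delta\downarrow0$ and $\mu'\downarrow\mu$. ∎

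**Remark 1.** A procedure with at most $T$ observations is a $(T,T)$-procedure. It can therefore be imitated with memory one and $(1+o(1))T^2/\ln T$ observations on average. The choice $k=n=\lfloor T/2\rfloor$ shows that $(\frac14-o(1))T^2/\ln T$ observations may be needed whenever the memory is $o(T)$.

**Remark 2.** Every error bound, and every statement of convergence in probability, for a sequence of $(k,n)$-procedures carries over to a sequence with memory one. Within the present model, the insensitivity to memory size noticed in [1] thus holds for all search rules. Only the cost changes.

**Remark 3.** Put $\varepsilon=n^{-1/2}$ and take $k\ge n$ in Theorem 2. With full memory, accuracy $\varepsilon/2$ is reached with at most two observations per point on average. With room for any fixed fraction $\mu<1$ of the points, at least of order $k/(\varepsilon^2\ln(1/\varepsilon))$ observations are needed. A memory can therefore remove almost all of the factor $\varepsilon^{-2}$ that noise usually costs.

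The whole saving comes from learning about an unknown problem, as the last theorem shows. It is a counterpart, for arbitrary procedures, of the no-return property in [3].

**Theorem 3.** *For every search problem and every $(k,n)$-procedure $A$, there is a procedure with memory one, depending on the problem, whose named point has the same distribution as that of $A$ in this problem and for which $E\{N\}\le k+n$.*

*Proof.* See the Appendix.

## V. Conclusion

The worst-case rate of exchange between stored points and observations in exhaustive random search is given by (1). A memory is never indispensable, but it can reduce the cost almost to its square root. In the worst case, a memory of $o(k)$ points is to first order no better than a memory of one. A memory of $k/2$ points reduces the cost by the constant factor $\varphi(1/2)\approx0.15$.

The proof of Theorem 1 uses only that the tapes of different points are independent and identically distributed. It therefore also covers dependent or vector observations at a point. An example is a training run with random parameters, where the memory is the number of runs that can be kept suspended.

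Two limitations should be kept in mind. First, $A^*$ keeps the observed values on record, and we have not charged for their storage or for computing time. Second, the noise in Theorem 2 depends on $k$ and $n$, and its fine digits let the observations carry more information than their averages do. We claim no such saving for exactly normal or for binary observations.

## VI. Appendix

**Lemma 1.** *Let $\xi$ and $\eta$ be independent under $P$, let $E$ be an event for $(\xi,\eta)$ with $P(E)>0$, and let $c(\xi,\eta)\ge0$ be integrable. Start from a pair with distribution $P(\cdot\mid E)$. Keep $\eta$ and draw independent copies $\xi_1,\xi_2,\dots$ from the original distribution of $\xi$, until the first index $\kappa$ with $(\xi_\kappa,\eta)\in E$. Then $(\xi_\kappa,\eta)$ has distribution $P(\cdot\mid E)$, and the mean of $\sum_{j\le\kappa}c(\xi_j,\eta)$ is at most $\int c\,dP/P(E)$.*

*Proof.* Let $a(\eta)=P(E\mid\eta)$. At the start, $\eta$ has density $a(\eta)/P(E)$ with respect to its original distribution, so $a(\eta)>0$ with probability one. Given $\eta$, the accepted value has the distribution of $\xi$ given $\eta$ and $E$. This proves the first claim. By Wald's identity, the conditional mean of the sum is $E\{c\mid\eta\}/a(\eta)$. Integrating against the density proves the second. ∎

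**Lemma 2.** *The sum of the $k-h$ smallest of $k$ independent standard exponential random variables has mean at most $k\varphi(h/k)+1$ and variance at most $k$.*

*Proof.* The spacings of the order statistics are independent and exponential with means $1/k,1/(k-1),\dots$. The sum is therefore distributed as $\sum_{i=h+1}^k(1-h/i)e_i$, with independent standard exponentials $e_i$. Its variance is at most $k$, and its mean is at most $1+\int_h^k(1-h/x)\,dx=1+k\varphi(h/k)$. ∎

For the lower bound we use an auxiliary *message problem*. Fix $\varepsilon>0$, a finite alphabet and a finite list of positive integers called *delays*. Each generated point independently receives, according to a distribution $\Pi$, a bit $\chi$ and one message from the alphabet for each delay in the list. The point is *good* if $\chi=1$. Its $t$-th observation, $t=1,2,\dots$, discloses the messages with delay $t$ and the integer
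$$\xi=[\Gamma/\varepsilon]-\chi .\tag{9}$$
Here $\Gamma$ is a new standard normal random variable and $[\cdot]$ denotes the nearest integer.

**Lemma 3.** *Fix also $\eta>0$ and a bound $\bar N$ on the number of observations. There is a noise $Z$ with mean zero and $|Z-\Gamma|\le\varepsilon$, not depending on $\Pi$, and for each $\Pi$ there is a step function $Q$ on $[0,1]$, such that the following hold with $G$ uniform.*

*(a) $Q$ takes values in $[-\varepsilon,-3\varepsilon/4)$ on a set of "good" points of measure $\Pi\{\chi=1\}$, and in $[0,\varepsilon/4)$ elsewhere.*

*(b) A procedure with at most $\bar N$ observations for the message problem can be converted into one for the observations $Q(w)+Z$, and conversely. The conversions do not depend on $\Pi$. They preserve all limits on points, memory and observations, and they change the probability of naming a good point by at most $\eta$.*

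*Proof.* Let $\pi$ be a large prime and regard the messages as integers modulo $\pi$. Following Shamir [10], attach to a message with delay $j$ a polynomial $f$ of degree less than $j$. Its constant term is the message, and its other coefficients are independent and uniform. Let $x\in\{0,\dots,\pi-1\}^J$ list the coefficients of all polynomials of a point. Divide $[0,1]$ into intervals, one for each value of $(\chi,x)$, with lengths equal to their probabilities. For a large integer $\Lambda$, put $\rho=\pi(\Lambda+1)$ and
$$Q(w)=-\varepsilon\chi+\frac\varepsilon4\sum_{i=1}^Jx_i\rho^{-i}.$$
This gives (a).

To define the noise, draw $a$ uniformly from $\{1,\dots,\pi-1\}$. For each delay $j$ in the list, draw independently a uniform polynomial $f'$ of degree less than $j$ with $f'(a)=0$. Let $x'\in\{0,\dots,\pi-1\}^J$ list their coefficients. Draw $U$ uniformly from $\{0,\dots,\Lambda-1\}^J$, and put
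$$Z'=\sum_{i=1}^J(x'_i+\pi U_i)\rho^{-i}+a\rho^{-J-1},\qquad Z=\varepsilon[\Gamma/\varepsilon]+\frac\varepsilon4\,(Z'-E\{Z'\}),$$
where $\Gamma$, $U$ and $(a,x')$ are independent. Since $0\le Z'<1$, the noise has the stated properties.

All entries of $z=x+x'+\pi U$ are less than $\rho$. Hence observing $Q(w)+Z$ is equivalent to observing $(\xi,a,z)$, with $\xi$ as in (9). Reducing $z$ modulo $\pi$ gives the polynomials $f+f'$, and therefore the values $f(a)$.

Conversely, given $a$ and $f$, the polynomial $f+f'$ is uniform among those of the permitted degree that take the value $f(a)$ at $a$. Furthermore,
$$z=((x+x')\bmod\pi)+\pi(U+u),$$
where the vector of carries $u\in\{0,1\}^J$ is independent of $U$. Omitting $u$ changes the distribution by at most $J/\Lambda$ in total variation. Up to this error per observation, observing $Q(w)+Z$ is thus equivalent to observing $\xi$, $a$ and all the values $f(a)$.

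Except with probability $\bar N^2/(\pi-1)$, all the arguments $a$ are distinct. In that case $j$ observations at a point determine each of its messages with delay $j$, by interpolation. In the other direction, the first $j-1$ values of the corresponding polynomial are independent and uniform whatever the message is, so they can be simulated without it. Once the message is disclosed, it determines the polynomial together with those values, and all later values can be computed.

Each kind of observation can therefore be simulated from the other, one at a time, with total error at most $\bar NJ/\Lambda+\bar N^2/(\pi-1)$. This is below $\eta$ for large $\pi$ and $\Lambda$. ∎

**Lemma 4.** *Fix $\mu\in(0,1)$ and $\theta\in(0,1/3)$, and put*
$$\lambda=\frac{(1-2\theta)\,n}{(1+\theta)\,\ell},\qquad b=\lfloor\lambda\ln(1/\mu)\rfloor,\qquad\zeta=\sum_{t=1}^be^{-t/\lambda}.\tag{10}$$
*As $m\to\infty$, we have $\zeta\sim(1-\mu)\lambda$. Moreover, there is an integer $r$ of exact order $\ell$ such that the set $V$ of vectors in $\{1,\dots,b\}^r$ with sum at most $(1-\theta/2)n$ satisfies, for large $m$,*
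$$|V|\ge\tfrac12\,\zeta^r\,m^{1+\theta}.\tag{11}$$

*Proof.* Since $n/\ell\ge m/\ln m$, we have $\lambda\to\infty$. Let $T$ take the value $t\in\{1,\dots,b\}$ with probability $e^{-t/\lambda}/\zeta$. Comparing sums with integrals gives $\zeta\sim(1-\mu)\lambda$ and $E\{T\}\sim\lambda\varphi(\mu)/(1-\mu)$. Take $r=\lfloor(1-\theta)n/E\{T\}\rfloor$, which is of exact order $\ell$.

The sum of $r$ independent copies of $T$ has mean $(1-\theta)n+O(b)$ and variance at most $rb^2=O(n^2/\ell)$. For large $m$, it lies between $(1-2\theta)n$ and $(1-\theta/2)n$ with probability at least $1/2$. Each vector with such a sum belongs to $V$ and has probability at most $\zeta^{-r}e^{-(1-2\theta)n/\lambda}=\zeta^{-r}m^{-1-\theta}$. ∎

### Proof of Theorem 1

We condition throughout on the randomization of $A$. The evolution of the state $(X,D)$ does not depend on $H$, which only affects when entries are read.

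*Distribution of the state.* Let $P$ be the distribution of $k$ independent tapes and $k$ independent marks, and let $P_t=P(\cdot\mid C_t)$. Since $\sum_iR_t(i)=t$, equation (2) gives
$$P(C_t\mid X)=p^t.\tag{12}$$
The right-hand side does not depend on $X$. Using (2) once more, we obtain the following description of $P_t$. The array $X$ has its original distribution, and the *surpluses* $D_i-R_t(i)$ are independent marks, independent of $X$.

We show by induction that the state after step $t\le n$ has distribution $P_t$. This is true at the start, where $t=0$. Suppose that it is true after step $t-1$. A fault occurs exactly when the surplus in position $I_t$ is zero. This has probability $1-p$, independently of $X$ and the other surpluses.

If there is no fault, that surplus decreases by one and is again distributed as a mark. If there is a fault, it is replaced by a new mark. Conditionally on either case, the state has distribution $P_t$.

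In the case of a fault, condition further on $I_t\in\beta$. The state then has distribution $P(\cdot\mid E_{t,\beta})$. The renewal preserves this distribution by Lemma 1, applied with $\xi$ the tapes of $\beta$ and $\eta$ the other tapes together with all marks. This completes the induction.

In the same way, the last renewal preserves $P_n$. The final array therefore consists of $k$ independent tapes, and $A^*$ names the point that $A$ names on this array. So $A^*$ imitates $A$. Lemma 1 also shows that every renewal ends with probability one.

*Cost.* Write $N=N_1+N_2$, where $N_1$ is the sum of the initial marks outside $H$. Then $N_1$ is at most $\lambda$ times the sum in Lemma 2. The remainder $N_2$ has three parts.

(a) The first observations at the start, and the steps without a fault, cost at most $k+n$.

(b) After the renewal at a fault in step $t$, filling the records costs at most the sum of the surpluses in the block that contains $I_t$. Under $P_t$ this sum has mean at most $sp/(1-p)$. The mean number of faults is $n(1-p)$, so the total mean cost is at most $ns$.

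(c) A trial in a renewal of $\beta$ costs at most $c_\beta$, evaluated at the trial array, where
$$c_\beta=\sum_{j\in\beta}(1+R_n(j))\ \text{ if }h=0,\qquad c_\beta=k+n\ \text{ if }h>0.$$
In both cases $\sum_\beta c_\beta=\gamma(k+n)$. Given a fault at step $t$, block $\beta$ is renewed with probability $P(E_{t,\beta})/p^t$. By Lemma 1, the mean cost of the trials is then at most
$$\sum_{\beta:\,P(E_{t,\beta})>0}\frac{P(E_{t,\beta})}{p^t}\cdot\frac{\int c_\beta\,dP}{P(E_{t,\beta})}\le\gamma(k+n)\,p^{-t}.$$
The last renewal obeys the same bound with $t=n$. All trials together therefore cost on average at most
$$\gamma(k+n)\Big(\sum_{t=1}^n(1-p)p^{-t}+p^{-n}\Big)\le2\gamma(k+n)\,e^{n/\lambda}.$$

Adding these bounds and using Lemma 2 gives (5).

*Choice of parameters.* For large $m$, take $\lambda=n/(\ell-4\ln\ell)$, so that $e^{n/\lambda}=m/\ell^4$. Let $s_0=\lceil k/\ell^2\rceil$. If $M>s_0$, take $s=s_0$ and $h=M-s_0$. Otherwise take $s=1$ and $h=0$. In both cases $h+s\le M$, $|M-h|\le s_0=o(k)$ and $\gamma\le\ell^2+1$.

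Since $k+n\le2kn/m$, parts (a)–(c) give $E\{N_2\}=O(kn/\ell^2)$. Also $\lambda\sim n/\ell$, and $\varphi$ is uniformly continuous on $[0,1]$. The first statement of (6) follows. The second follows from Markov's inequality for $N_2$ and Chebyshev's inequality for the sum in Lemma 2. ∎

### Proof of Theorem 2

Put $\theta=\delta/3$ and take $\lambda,b,\zeta,r,V$ from Lemma 4. Then $\lambda\ge(1-\delta)n/\ell$. Define
$$\varepsilon=n^{-1/2},\qquad K=\Big\lceil\frac{k}{\sqrt\ell}\Big\rceil,\qquad\tau=\Big\lceil\frac n{k\ell}\Big\rceil,\qquad\nu=\Big\lfloor\frac1\ell\binom kr|V|\Big\rfloor .$$
We have $r=O(\ln k)$, $r\to\infty$, $b\to\infty$ and $\zeta\ge\mu b$. Hence (11) gives, for large $m$,
$$\nu\ge\frac{(k-r)^r\,\zeta^r\,m^{1+\theta}}{4\ell\,r!}\ge(kb)^3.\tag{13}$$

*The class.* Call the integers modulo $\nu$ *labels*. A *key* is a set of $r$ distinct labels with sum zero. Choose a *secret* $\sigma$ modulo $K$. Independently for each key, assign to its $r$ labels integers modulo $K$ that are uniform subject to having sum $\sigma$, as in [11]. The *share* $g(v)$ of a label $v$ is the list of the integers assigned to it by all keys that contain it.

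The shares of a key determine $\sigma$. The shares of a set of labels that contains no key are independent and uniform, whatever $\sigma$ is.

For each possible pair $(\sigma,g)$, define a message problem. A point receives a uniform *colour* modulo $K$ and, independently, $b$ independent uniform labels $v_1,\dots,v_b$. It is good if its colour is $\sigma$. Its messages are:

- its colour, with delay $1$;
- its list $(v_1,\dots,v_b)$, with delay $\tau$;
- the share $g(v_t)$, with delay $\tau+t$, for $t=1,\dots,b$.

We call a pair consisting of a point and an index $t\le b$ a *cell*. Each cell has a label, and the cell is *read* when its share is disclosed.

Apply Lemma 3 with $\bar N=kn+k+n$ and $\eta=1/m$. This gives $Z$ and a finite class $\mathcal Q$. By part (a) of that lemma, $S$ is the event that a good point is named. By part (b), it suffices to prove (7) and (8) for the message problems.

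*Proof of (7).* The procedure $A$ generates $k$ points and observes each of them $\tau$ times in all. A *candidate* consists of points $i_1<\dots<i_r$ and a vector $(t_1,\dots,t_r)\in V$. The procedure looks for a candidate whose cells $(i_j,t_j)$ have labels with sum zero. It makes $t_j$ further observations at each $i_j$, recovers $\sigma$, and names a point of that colour. If any of this fails, it names an arbitrary point. For large $m$, the number of repeated observations is at most
$$k(\tau-1)+(1-\theta/2)n\le n/\ell+(1-\theta/2)n\le n.$$

Of two different candidates, each has a cell that the other lacks, so their label sums are independent and uniform. The number of candidates with sum zero thus has mean at least $\ell$ and variance at most its mean. It vanishes with probability at most $1/\ell$.

By (13), two of the $kb$ labels coincide with probability at most $1/(kb)$. No point has colour $\sigma$ with probability at most $e^{-k/K}$. Outside these three events $A$ succeeds. All three bounds tend to zero and do not depend on $(\sigma,g)$, which proves (7).

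*Proof of (8).* Consider a procedure with memory at most $\mu k$. Cut it off, counting this as a failure, if it tries to make more than $N_0=\lfloor\varphi(\mu)k\lambda\rfloor$ observations. Let $\sigma$ be uniform and let $g$ be drawn as above. It is enough to show that the resulting average probability of success tends to zero. We may assume that the procedure is deterministic.

Call a cell *open* if the list of its point has been disclosed and either the cell has been read or the point is still held. The number of open cells never exceeds
$$N_0+\mu kb\le k\lambda\,\big(\varphi(\mu)+\mu\ln(1/\mu)\big)=(1-\mu)k\lambda=:L.\tag{14}$$
Say that an *alarm* occurs if, just after a list is disclosed, there are $r$ open cells, at least one of them in the new list, whose labels have sum zero.

Suppose that the procedure eventually obtains all shares of some key. Choose a read cell for each of its labels, and consider the moment when the last of the lists containing these cells was disclosed. Each of the cells had either been read already or was read later, and in the second case its point was still held. So all of them were open. It follows that, up to and including the first alarm, the labels whose shares have been read contain no key.

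A newly disclosed list is uniform and independent of the past. By (14), it causes an alarm with conditional probability at most $bL^{r-1}/((r-1)!\,\nu)$. Since $N_0\le kn/\ell$, at most $N_0/\tau\le\min(kn,k^2)=km$ lists are disclosed. Using (13),
$$P\{\text{alarm}\}\le\frac{km\,b\,L^{r-1}}{(r-1)!\,\nu}\le4\ell r\,\frac{kb}{L}\Big(\frac{L}{(k-r)\zeta}\Big)^{r}m^{-\theta}.\tag{15}$$
Here $kb/L$ is bounded, $L/((k-r)\zeta)\to1$ by Lemma 4, and $r=O(\ln m)$. So (15) is at most $m^{-\theta+o(1)}$, which tends to zero.

Now stop the procedure at the first alarm, without naming a point. Let $P_\sigma$ be the distribution of its record given $\sigma$, averaged over $g$. Let $P_*$ be the distribution of the record when the shares of all labels are independent and uniform and no point is good.

The labels read in a stopped record contain no key. Their shares therefore contribute the same factor to the probability of the record under $P_\sigma$ and under $P_*$. The two distributions differ only through the variables (9) at points of colour $\sigma$.

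Each such variable is a function of a normal variable with unit variance, whose mean is shifted by $\varepsilon$ under $P_\sigma$. The chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}(P_*\,\|\,P_\sigma)\le\tfrac12\varepsilon^2E_*\{N_\sigma\},$$
where $N_\sigma$ is the number of observations at points of colour $\sigma$. Let $F_\sigma$ be the event that a point of colour $\sigma$ is named. These events are disjoint, and $\sum_\sigma N_\sigma\le N_0$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_\sigma P_\sigma(F_\sigma)\le\frac1K+\Big(\frac{\varepsilon^2N_0}{4K}\Big)^{1/2}\le\frac1K+\frac1{2\ell^{1/4}}.\tag{16}$$
The average probability of success is at most the sum of (15) and (16). Both tend to zero uniformly in the procedure, which proves (8). ∎

### Proof of Theorem 3

Put $A$ in the form used in Section III. Since the problem is known, $k$ independent tapes can be simulated by private randomization, without any observation. Run $A$ on them and let $i=I_{n+1}$.

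Now generate real points one at a time. Put each in position $i$, replay $A$, and release the point unless $A$ again names position $i$. Name the first point for which it does.

Apply Lemma 1 with $\xi=X_i$, $E=\{I_{n+1}=i\}$ and $c=1+R_n(i)$. The final array has the original distribution, so the named point is distributed as that of $A$. Averaging the cost over $i$ gives
$$E\{N\}\le\sum_{i=1}^kE\{1+R_n(i)\}=k+n.\qquad∎$$
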